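# Replacement Matters: On the Heavy Tails of Multi-Pass Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterates of constant learning rate *stochastic gradient descent* (SGD) can be heavy-tailed even when the data are not. For least squares, the *tail index* is well understood when every step uses fresh data. Its value on a finite training set has remained open, and the online index has served as a substitute. We determine the multi-pass index and show that the substitute can be wrong by a factor of order the dimension.

For every training set, we prove that the stationary law has either an exponential moment or a two-sided power law, and we identify which. We then consider $n$ random examples in dimension $d$, with a *moderate* learning rate that is stable on average but unstable for some examples. Sampling with replacement gives a tail index of order $\min\{\log(n/d),d\}$, which we locate up to an additive constant when $\log^3 n\lesssim d$. In contrast, online SGD has an index of order $d$, and random reshuffling has an index at least of order $d$. When $n$ is proportional to $d$, large excursions have polynomially small probability with replacement and exponentially small probability without it.

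## 1 Introduction

With a constant learning rate and noisy labels, SGD approaches a stationary distribution rather than a point. Experiments suggest that this distribution can have heavy tails, and the *tail index*, the order at which its moments become infinite, has been linked to generalization and compressibility (Gürbüzbalaban et al., 2021; Barsbey et al., 2021). It is therefore important to know what determines this index.

In the *online regime*, where each example is used once, the answer is known for least squares. The iterates follow a random affine recursion, and the theory of Kesten (1973) gives a power law. For rotation invariant features, its exponent solves a scalar equation (Gürbüzbalaban et al., 2021; Damek and Mentemeier, 2024).

Training usually takes place in the *multi-pass regime*, however. Pavasovic et al. (2023) raised the problem of how, and in what form, heavy tails arise there. They proved an approximate power law with the *online* exponent, but their error term dominates far in the tail. Damek and Mentemeier (2024) observed that an exact power law holds for finitely supported data under geometric assumptions. Their tractable formula for the exponent needs rotation invariance, which a finite training set lacks. So the size of the multi-pass index, its relation to the online index, and its dependence on the sampling scheme have remained unknown.

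We address these questions with an idea of Wu et al. (2021), who studied the convergence direction of SGD. They noticed that a moderate learning rate can be stable for the training loss and unstable for the loss of a large-norm example. They analyzed sampling without replacement one epoch at a time, using the near orthogonality of high-dimensional data.

We show that the same instability controls the tails. Under sampling with replacement, *one unstable example can return before the others have undone its previous step*. Under reshuffling, every example appears exactly once per epoch. Our contributions are the following.

1. For any training set and batch size, with or without replacement, we characterize when the stationary law has a power-law tail. With replacement, one unstable example forces a dimension-free upper bound on the index.
2. For high-dimensional random data, we show that this bound is sharp up to an additive constant. The index is logarithmic in $n/d$ and reaches the order of the online index only when $n=e^{\Omega(d)}$.
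3. On the same data, random reshuffling has $\Omega(d)$ finite moments. Its index can remain above the online index even as $n\to\infty$.
4. We show that the difference between the two schemes is already present at a constant multiple of the usual $\sqrt d$ error scale.

## 2 Preliminary

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, be the training set. With weight decay $\lambda\ge0$, the individual losses are
$$\ell_i(w)=\tfrac12(x_i^\top w-y_i)^2+\tfrac\lambda2\|w\|^2 .$$
The training loss has Hessian $H=\lambda I+\frac1n\sum_i x_ix_i^\top$. Let $b$ be the batch size, and suppose $n=mb$ for an integer $m\ge2$. A step on a batch $B$ with learning rate $\eta$ is the affine map
$$F_B(w)=w-\frac\eta b\sum_{i\in B}\nabla\ell_i(w).$$
Its linear part is $A_B=I-\eta H_B$, where $H_B=\lambda I+\frac1b\sum_{i\in B}x_ix_i^\top$. We compare three schemes.

- **With replacement (WR).** Each step uses an independent, uniformly random $b$-subset of $[n]$.
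- **Random reshuffling (RR).** Each epoch runs through an independent, uniformly random ordered partition of $[n]$ into $m$ batches. We record the iterate at the ends of epochs.
- **Online.** Each step uses fresh examples from the population.

We call the training set *nondegenerate* if the $x_i$ span $\mathbb R^d$, they cannot be split into two nonempty mutually orthogonal groups, and the $\ell_i$ have no common minimizer.

### 2.1 The stationary law and its tail index

Each scheme has the form $w_k=M_kw_{k-1}+z_k$ with i.i.d. pairs $(M_k,z_k)$. For RR, one pair describes a whole epoch. Put $\Pi_0=I$ and $\Pi_k=M_1\cdots M_k$.

The scheme is *stable* if $\lim_k k^{-1}\mathbb E\log\|\Pi_k\|<0$. In that case $\|\Pi_k\|\to0$ exponentially fast almost surely, by the subadditive ergodic theorem, and $w_k$ converges in distribution to
$$W=\sum_{k\ge0}\Pi_kz_{k+1}.$$
The law of $W$ is the unique stationary law (Buraczewski et al., 2016). Its tail index is
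$$\alpha=\sup\{s\ge0:\ \mathbb E\|W\|^s<\infty\},$$
so a smaller index means a heavier tail. We write $\alpha_{\rm wr}$, $\alpha_{\rm rr}$ and $\alpha_{\rm on}$ for the three schemes. The first two are functions of the training set.

## 3 Warming Up: Two Training Examples

Take $x_1=2e_1$, $y_1=1$, $x_2=e_2$ and $y_2=0$, with $\lambda=1$, $\eta=1/2$ and $b=1$. Since $\eta\|H\|=3/2<2$, gradient descent converges. Under SGD the second coordinate tends to zero, and the first coordinate $v$ is updated by
$$v\mapsto-\tfrac32v+1\quad\text{(example 1)},\qquad v\mapsto\tfrac12v\quad\text{(example 2)}.$$

Both multi-pass schemes are stable, because $\frac32\cdot\frac12<1$. Under WR, the $s$-th absolute moment of the multiplier is $\frac12[(3/2)^s+(1/2)^s]$, which crosses one at $s=1$. The stationary tail is therefore of order $1/t$, and $\mathbb E|v|=\infty$.

Under RR, an epoch is either $v\mapsto-\frac34v+\frac12$ or $v\mapsto-\frac34v+1$. The stationary law is supported in $[-4,4]$.

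In high dimension, the other examples need order $d$ steps to damp an error along $x_1$. Under WR, example 1 returns within that time with probability of order $d/n$, and it multiplies the error by $\rho=\eta\|x_1\|^2-1$. Balancing $\rho^\alpha$ against $n/d$ suggests $\alpha\approx\log(n/d)/\log\rho$. The next section makes this precise.

## 4 Main Results

All proofs are in Appendices A to C.

### 4.1 The tail index on an arbitrary training set

**Theorem 1 (When a power law occurs).** *Consider WR or RR on any training set, and suppose the scheme is stable. Let $V$ be the linear span of the differences between points in the support of $W$. Let $\rho_*$ be the largest operator norm on $V$ among the possible values of $M_1$.*

1. *If $\rho_*\le1$, then $\mathbb Ee^{c\|W\|}<\infty$ for some $c>0$.*
2. *If $\rho_*>1$, then $0<\alpha<\infty$, and there are $c,C>0$ such that*
$$c\,t^{-\alpha}\le\mathbb P(\|W\|>t)\le C\,t^{-\alpha}\qquad\text{for all }t\ge1.$$

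*For WR on a nondegenerate training set, $V=\mathbb R^d$. The second case then holds if and only if $\eta\|H_B\|>2$ for some batch $B$.*

**Theorem 2 (One unstable example bounds the index).** *Consider stable WR on a nondegenerate training set. Let*
$$\rho=\frac\eta b\max_i\|x_i\|^2-1,\qquad \psi=\frac\eta b\,n\|H\|,$$
*and suppose $\rho>1$. Then $\alpha_{\rm wr}\le s$ for every $s\ge1$ such that $\rho^s\ge44\,s\psi$.*

**Remark 1.** In particular, $\alpha_{\rm wr}\le(\log\psi+\log\log\psi)/\log\rho+C(\rho)$. This bound involves neither the dimension nor a data distribution.

### 4.2 The tail index in high dimension

From now on $b=1$ and $\lambda=0$. The examples are i.i.d. with $y=x^\top w_*+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $x$. A different noise level only rescales $W-w_*$. With $a(x)=\eta(\eta\|x\|^2-2)$, we have
$$\|(I-\eta xx^\top)v\|^2=\|v\|^2+a(x)\langle x,v\rangle^2.\tag{1}$$

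**Assumption 1 (Moderate learning rate).** *There are $K\ge1$ and $\mu\in(0,1)$ such that the following hold for every unit vector $v$.*

- *(A1) $\|x\|\le1$, $\mathbb P(\langle x,v\rangle=0)=0$, and $\mathbb E\exp(d\langle x,v\rangle^2/K)\le2$.*
- *(A2) A step contracts on average: $\mathbb E[a(x)\langle x,v\rangle^2]\le-\mu/d$.*
- *(A3) Some steps expand: $\mathbb P\big(\eta\|x\|^2\ge2+\mu,\ d\langle x,v\rangle^2\ge\mu\big)\ge\mu$.*

An example is the *spherical model* of Wu et al. (2021). There $x=\zeta\xi$, where $\xi$ is uniform on the unit sphere and $\zeta\in(0,1]$ is independent of $\xi$. We fix the law of $\zeta$ and normalize its essential supremum to one. Assumption 1 then holds, with constants independent of $d$, whenever $2<\eta<2\,\mathbb E\zeta^2/\mathbb E\zeta^4$.

In Theorems 3, 4 and 6, the constants $c,C>0$ depend only on $\eta$, $K$ and $\mu$.

**Theorem 3 (Sampling with replacement).** *Suppose Assumption 1 holds, $d\ge C$ and $n\ge Cd$. With probability at least $1-C/d$ over the training set, WR is stable, its stationary law has a power-law tail, and*
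$$c\min\{\log(n/d),d\}\le\alpha_{\rm wr}\le C\min\{\log(n/d),d\}.$$
*If also $\log^3n\le cd$, then with $\rho=\eta\max_i\|x_i\|^2-1$,*
$$\left|\alpha_{\rm wr}-\frac{\log(n/d)+\log\log(n/d)}{\log\rho}\right|\le C.$$

**Theorem 4 (Online SGD and reshuffling).** *Suppose Assumption 1 holds, $d\ge C$ and $n\ge Cd$. Online SGD is stable and $cd\le\alpha_{\rm on}\le Cd$. With probability at least $1-e^{-cn}$, RR is stable and $\alpha_{\rm rr}\ge cd$.*

**Remark 2.** If $n/d$ is a large constant, WR has a bounded number of finite moments, while the other two schemes have $\Omega(d)$. Thus a finite training set sampled with replacement gives far *heavier* tails than an infinite stream.

The spherical model allows a finer comparison. Put $\chi=\eta\zeta^2(\eta\zeta^2-2)$ and $\bar\theta=1/(\eta(\eta-2))$, and define
$$\theta_{\rm on}=\sup\{\theta\in(0,\bar\theta):\mathbb E(1-\theta\chi)^{-1/2}<1\},\qquad
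\theta_{\rm rr}=\sup\{\theta\in(0,\bar\theta):\mathbb E\log(1-\theta\chi)>0\}.$$

**Theorem 5 (Reshuffling need not approach the online index).** *Consider the spherical model with $2<\eta<2\,\mathbb E\zeta^2/\mathbb E\zeta^4$. As $d\to\infty$, $\alpha_{\rm on}/d\to\theta_{\rm on}$. For each sufficiently large fixed $d$, almost surely,*
$$\lim_{n\to\infty}\alpha_{\rm wr}=\alpha_{\rm on},\qquad\liminf_{n\to\infty}\alpha_{\rm rr}\ge\theta_{\rm rr}\,d.$$
*Moreover $\theta_{\rm rr}\ge\theta_{\rm on}>0$. The first inequality is strict whenever $\theta_{\rm on}<\bar\theta$, for instance when $\mathbb P(\zeta=1)>0$.*

### 4.3 Effects of the tail index

A tail index alone does not say how far out the tail begins. The next result compares the schemes at explicit thresholds.

**Theorem 6 (Probability of a large excursion).** *Suppose Assumption 1 holds, $d\ge C$ and $n\ge Cd$. The following hold with probability at least $1-C/d$ over the training set.*

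- *Under WR, $\mathbb E\|W-w_*\|^2\le Cd$, and for all $t\ge2$,*
$$\mathbb P\Big(\max_i|\langle x_i,W-w_*\rangle|>t\Big)\ge n^{-1}\,t^{-C\log(n/d)}.$$
- *Under RR, for all $T\ge C$,*
$$\mathbb P\big(\|W-w_*\|>T\sqrt d\big)\le(C/T)^{cd}.$$

**Remark 3.** Let $n/d$ and $T$ be large constants, and take $t=T\sqrt d$. Under WR, the error along some single training example exceeds $T\sqrt d$ with probability at least $d^{-O(1)}$. Under RR, the entire error exceeds that level with probability at most $e^{-\Omega(d)}$.

## 5 Related Work

**Heavy tails of online SGD.** Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) traced heavy tails to multiplicative noise. The former, and later Damek and Mentemeier (2024), derived the equation $\mathbb E\|M_1e_1\|^\alpha=1$ for isotropic data. Our statements about $\alpha_{\rm on}$ use the same moment criterion and serve as a baseline.

**Heavy tails on finite data.** Pavasovic et al. (2023) bound the WR tail by multiples of $t^{-\alpha_{\rm on}}$, up to an error equal to a Wasserstein distance divided by $t$. Such a bound does not determine $\alpha_{\rm wr}$.

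Damek and Mentemeier (2024) apply a theorem of Guivarc'h and Le Page (2016) that allows finite support. It assumes invertibility, strong irreducibility, proximality, no invariant cone, and a root of the moment equation. Under these conditions it gives the limit of $t^\alpha\mathbb P(\|W\|>t)$, which is more than Theorem 1 gives. Theorem 1 needs none of these conditions. To our knowledge, the estimates of $\alpha_{\rm wr}$ and $\alpha_{\rm rr}$ in Theorems 2 to 5 are new.

**Instability of individual examples.** The moderate learning rate mechanism, the spherical model, the treatment of an epoch as one matrix, and the use of Gershgorin's theorem for nearly orthogonal examples come from Wu et al. (2021). Their problem is realizable and their learning rate is annealed, so no nontrivial stationary law arises. Ma and Ying (2021) study the stability of higher moments near interpolating minima.

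**Sampling without replacement.** Known advantages of RR concern convergence rates and stationary bias (Mishchenko et al., 2020; Emmanouilidis et al., 2026). Our comparison concerns which moments exist.

## 6 Discussions

**Diffusion approximations.** Jiao and Keller-Ressel (2024) bound the tail index of homogenized SGD, a diffusion model of WR. For $b=1$ and $\lambda=0$, their lower bound reads $2+(2/\eta-\operatorname{tr}H)/\|H\|$. In the spherical model with $n\ge Cd$, this is of order $d$. Theorem 3 therefore shows that the diffusion can overestimate the index of WR by a factor of order $d$.

**Linear scaling rule.** The bound in Theorem 2 depends on $\eta$ and $b$ only through $\eta/b$. Increasing the batch size and the learning rate together does not remove the heavy tail.

**Key technical challenges.** The update matrices do not commute, and their empirical law has no rotational symmetry. To bound the index from above, we condition on one example appearing once in each short window. Averaging over its position gives a *symmetric* matrix, whose powers are easy to bound from below. To bound the index from below, we show that no direction can be strongly correlated with many examples.

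## 7 Conclusion and Future Work

On a finite training set, the heavy tails of least-squares SGD come from individually unstable steps. In high dimension, repeated draws of a single example set the index under sampling with replacement, and reshuffling removes this effect.

Our results are limited to quadratic losses, and Theorems 3 to 6 assume $b=1$. We bound $\alpha_{\rm rr}$ only from below. A matching upper bound and an extension to nonlinear models remain open.

## A Preliminaries

### A.1 Additional notations

For every $k$,
$$W=\sum_{j<k}\Pi_jz_{j+1}+\Pi_kW',\tag{2}$$
where $W'$ is a copy of $W$ independent of the first $k$ pairs. We write
$$q(t)=\mathbb P\Big(\sup_{k\ge0}\|\Pi_k\|>t\Big),\qquad\tau_t=\inf\{k:\|\Pi_k\|>t\}.$$
A set of matrices is *irreducible* if its only common invariant subspaces are $\{0\}$ and the whole space.

Under Assumption 1, we put
$$A_i=I-\eta x_ix_i^\top,\quad a_i=a(x_i),\quad \nu=\frac{\mu}{2K},\quad r=\frac nd,\quad U=\{i:\eta\|x_i\|^2\ge2+\mu\}.$$
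Since $\eta>2$, we have $-2\eta\le a_i$, $|a_i|\le\eta^2$ and $\|A_i\|\le\eta-1$.

We use the standard Hoeffding, Bernstein and Vapnik–Chervonenkis inequalities. We also use that the unit sphere has a $\delta$-net with at most $(1+2/\delta)^d$ points (Vershynin, 2018).

### A.2 Lemmas

The following lemmas are proved in Appendix C.

**Lemma 1 (Moments).** *Suppose $M_1$ is bounded, $z_1$ has all moments, and $s\ge1$.*

*(a) If $\sup_{\|v\|=1}\mathbb E\|M_1v\|^s<1$, then the scheme is stable and $\mathbb E\|W\|^s<\infty$.*

*(b) Suppose the scheme is stable and $W$ is not supported on an affine hyperplane. There is $\delta>0$ such that $\mathbb P(\|z+GW\|>\delta\|G\|)\ge\delta$ for all vectors $z$ and matrices $G\ne0$. Consequently, if $\mathbb E\|\Pi_k\|^s$ is unbounded in $k$, then $\alpha\le s$. This applies when $\inf_{\|v\|=1}\mathbb E\|M_1v\|^s>1$.*

**Lemma 2 (The largest product).** *Suppose the scheme is stable. Suppose the values of $M_1$ form a finite irreducible set that is closed under transposition and has largest norm $\rho_*>1$. Then there are $\beta\in(0,\infty)$ and $c,C>0$ such that $q(t)\ge ct^{-\beta}$ for $t\ge1$ and $q(t)\le Ct^{-\beta}$ for $t>0$.*

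**Lemma 3 (One visit per window).** *Consider WR on any training set. Let $s\ge1$, let $\psi$ be as in Theorem 2, and put $L=\max\{1,\lfloor m/(4s\psi)\rfloor\}$. Fix $i$ with $\rho_i:=\eta\|x_i\|^2/b-1>1$, and let $u_i=x_i/\|x_i\|$.*

*The event that exactly one of the first $L$ batches contains $i$ has probability at least $1/(8es\psi)$. The conditional mean $Q$ of $\Pi_L$ given this event is symmetric, and*
$$|u_i^\top Qu_i|\ge\rho_i\Big(1-\frac1{2s}\Big).$$

**Lemma 4 (A fresh example).** *Under Assumption 1, there is $\theta_0=\theta_0(\eta,K,\mu)\in(0,1)$ such that for all unit $v$ and $0<s\le\theta_0d$,*
$$\mathbb E\|(I-\eta xx^\top)v\|^s\le\mathbb E\exp\Big(\frac s2(a(x)+\nu)\langle x,v\rangle^2\Big)\le1-\frac{\mu s}{8d}.$$

**Lemma 5 (A typical training set).** *Suppose Assumption 1 holds and $n\ge Cd$. With probability at least $1-C/n$, the training set is nondegenerate and has the following properties.*

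- *(G1) $\|H\|\le C/d$ and $\frac1n\sum_i(a_i+\nu)x_ix_i^\top\preceq-\frac\mu{4d}I$.*
- *(G2) For every unit $v$, at least $\mu n/2$ indices $i\in U$ satisfy $d\langle x_i,v\rangle^2\ge\mu$.*
- *(G3) $\sum_i\varepsilon_i^2\le2n$, and for every $w$ some $i\in U$ has $|x_i^\top w-y_i|\ge1/2$.*
- *(G4) $|\langle x_i,x_j\rangle|\le\iota:=\sqrt{3K(\log n)/d}$ for all $i\ne j$.*

## B Proofs of the Theorems in the Main Text

### B.1 Proof of Theorem 1

**Reduction to an irreducible block.** By stationarity, each of the finitely many affine maps sends the support of $W$ into itself. Hence $V$ is invariant under every value of $M_1$.

These values are closed under transposition, because each $A_B$ is symmetric and reversing an epoch transposes its product. The orthogonal complement of an invariant subspace is therefore invariant. So $V$ is an orthogonal sum of irreducible invariant subspaces $V_j$, whose orthogonal projections $P_j$ commute with $M_1$.

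Each $P_jW$ is the stationary variable of a stable recursion on $V_j$. By the definition of $V$, it is not supported on a hyperplane of $V_j$. The component of $W$ in $V^\perp$ is constant, and the norm of $M_1$ on $V$ is its largest norm on a block. It suffices to prove the dichotomy on each block, since the block with the smallest exponent then determines the tail of $\|W\|$ up to constants. We work on one block from now on.

**Time spent at each scale.** We compare $W$ with the largest product, as is classical in dimension one (Goldie, 1991). By stability, there is $k_0\ge1$ with
$$\mathbb P\Big(\sup_{k\ge k_0}\|\Pi_k\|\le\tfrac12\Big)\ge\tfrac12.$$
For $j\in\mathbb Z$, call $k$ a visit to scale $j$ if $2^j<\|\Pi_k\|\le2^{j+1}$. Let $N_j$ be the number of such visits.

Let $T_1$ be the first visit, and let $T_{l+1}$ be the first visit at or after time $T_l+k_0$. We have $\mathbb P(T_1<\infty)\le q(2^j)$. By submultiplicativity and the strong Markov property, $\mathbb P(T_{l+1}<\infty)\le\frac12\mathbb P(T_l<\infty)$. Since $N_j>lk_0$ implies $T_{l+1}<\infty$, and $z_1$ is bounded,
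$$\mathbb P(N_j>lk_0)\le q(2^j)\,2^{-l},\qquad\|W\|\le C\sum_j2^jN_j.\tag{3}$$

**The case $\rho_*\le1$.** Only scales $j\le-1$ are visited, and $\sum_{j\le-1}2^j=1$. By Jensen's inequality and (3), for small $c>0$,
$$\mathbb E\exp\Big(c\sum_{j\le-1}2^jN_j\Big)\le\sup_j\mathbb Ee^{cN_j}<\infty.$$

**The case $\rho_*>1$.** Let $\beta$ be given by Lemma 2. Apply (2) and Lemma 1(b) on each event $\{\tau_t=k\}$ and sum over $k$. This gives
$$\mathbb P(\|W\|>\delta t)\ge\delta q(t)\ge ct^{-\beta}.$$

For the upper bound, fix an integer $J\ge0$. Suppose that $\sup_k\|\Pi_k\|\le2^J$ and that $N_{J-i}\le k_0\lceil2^{i/2}\rceil$ for all $i\ge1$. Then $\|W\|\le C2^J$ by (3). The probability that one of these conditions fails is at most
$$C2^{-J\beta}\Big(1+\sum_{i\ge1}2^{i\beta}\,2^{-2^{i/2}}\Big)\le C'2^{-J\beta}.$$
This proves the two-sided bound with exponent $\beta$, so $\alpha=\beta$.

**Nondegenerate data under WR.** Since $b<n$, for any $i\ne j$ there are two batches that differ only by exchanging $i$ and $j$. Thus $V$ is invariant under $x_ix_i^\top-x_jx_j^\top$. It is also invariant under $\sum_{j\in B}x_jx_j^\top$, and hence under each $x_ix_i^\top$.

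Each $x_i$ therefore lies in $V$ or in $V^\perp$. By nondegeneracy, $V=\mathbb R^d$ or $V=\{0\}$. In the latter case all batch gradients vanish at one point. The same exchange argument shows that all $\nabla\ell_i$ vanish there, which is excluded. Finally, $H_B\succeq0$, so $\|A_B\|>1$ if and only if $\eta\|H_B\|>2$. ∎

### B.2 Proof of Theorem 2

Apply Lemma 3 to an example of largest norm. Let $\mathcal E_k$ be the event that this example appears exactly once in each of the first $k$ windows of length $L$. The windows are conditionally independent, so $\mathbb E[\Pi_{kL}\mid\mathcal E_k]=Q^k$. Since $Q$ is symmetric, $\|Q^k\|=\|Q\|^k$.

By Jensen's inequality and $(1-\frac1{2s})^s\ge\frac12$,
$$\mathbb E\|\Pi_{kL}\|^s\ge\mathbb P(\mathcal E_k)\,\|Q\|^{ks}\ge\Big(\frac{\rho^s}{16es\psi}\Big)^k.$$
The right side diverges because $16e<44$. Theorem 1 gives $V=\mathbb R^d$, so Lemma 1(b) yields $\alpha_{\rm wr}\le s$. ∎

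### B.3 Proof of Theorem 3

Work on the event of Lemma 5. By (1) and (G1), $\frac1n\sum_i\|A_iv\|^2\le1-\mu/(4d)$ for all unit $v$, so WR is stable by Lemma 1(a). By (G2), $1+\mu\le\rho\le\eta-1$. Theorem 1 now gives the power law. Put
$$s_0=\frac{\log r+\log\log r}{\log\rho}.$$
Then $\rho^{s_0}=r\log r$ and $c\log r\le s_0\le C\log r$.

**Upper bounds.** By (G1), $\psi\le Cr$. For a sufficiently large constant $C_1$, the number $s=s_0+C_1$ satisfies
$$\rho^s\ge(1+\mu)^{C_1}r\log r\ge44s\psi.$$
Theorem 2 gives $\alpha_{\rm wr}\le s_0+C_1$.

By (1) and (G2), every unit $v$ satisfies
$$\frac1n\sum_i\|A_iv\|^s\ge\frac\mu2\Big(1+\frac{\eta\mu^2}d\Big)^{s/2}.\tag{4}$$
This exceeds one for $s=Cd$, so $\alpha_{\rm wr}\le Cd$ by Lemma 1(b).

**Lower bound when $\log^3n\le cd$.** Let $2\le s\le s_0$ and fix a unit $v$. Put $p_i=\langle x_i,v\rangle^2$ and $p_*=\nu/(\eta^4s)$.

If $p_i\le p_*$, then $|sa_ip_i/2|\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
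$$\|A_iv\|^s=(1+a_ip_i)^{s/2}\le e^{sa_ip_i/2}\le1+\tfrac s2(a_i+\nu)p_i.$$

For every $i$, we also have $\|A_iv\|^s\le1+\eta\rho^sp_i$. This is immediate if $a_i\le0$. If $a_i>0$, then $\|x_i\|^2>2/\eta$. The convex function $p\mapsto(1+a_ip)^{s/2}$ equals $1$ at $p=0$ and is at most $\rho^s$ at $p=\|x_i\|^2$, which gives the claim.

Combining the two bounds and using $a_i\ge-2\eta$,
$$\|A_iv\|^s\le1+\tfrac s2(a_i+\nu)p_i+\eta(\rho^s+s)\,p_i\mathbf 1\{p_i>p_*\}.\tag{5}$$

Let $\mathcal I=\{i:p_i>p_*\}$ and $P=\sum_{i\in\mathcal I}p_i$. The sum $P$ is at most the top eigenvalue of the Gram matrix of $(x_i)_{i\in\mathcal I}$. By Gershgorin's theorem and (G4),
$$P\le1+|\mathcal I|\,\iota\le1+P\iota/p_*.$$
Since $\iota/p_*\le C\sqrt{\log^3n/d}\le1/2$, we obtain $P\le2$.

Averaging (5) over $i$ and using (G1) gives, uniformly in $v$,
$$\frac1n\sum_i\|A_iv\|^s\le1-\frac{\mu s}{8d}+\frac{2\eta(\rho^s+s)}n.$$
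The right side is below one if $16\eta(\rho^s+s)<\mu sr$.

Choose $C_2$ so that $64\eta(1+\mu)^{-C_2}\log(\eta-1)<\mu$, and take $s=s_0-C_2$. For $r\ge C$, we have $s\ge\max\{2,s_0/2\}$ and $\mu r>32\eta$. Since $s_0\ge\log r/\log(\eta-1)$, both $16\eta\rho^s$ and $16\eta s$ are less than $\mu sr/2$. Lemma 1(a) gives $\alpha_{\rm wr}\ge s_0-C_2\ge c\log r$.

**Lower bound when $\log^3n>cd$.** Here $n\ge d^{20}$, because $d\ge C$. Take
$$s=\min\Big\{\theta_0d,\ \frac{\log n}{8\log(\eta-1)}\Big\}\ge1.$$
On the unit sphere, $v\mapsto\|A_iv\|^s$ takes values in $[0,n^{1/8}]$ and is $sn^{1/8}$-Lipschitz.

Apply Hoeffding's inequality on a $(1/n)$-net, together with Lemma 4. Except with probability $(3n)^de^{-2n^{1/4}}\le1/n$,
$$\sup_{\|v\|=1}\frac1n\sum_i\|A_iv\|^s\le1-\frac{\mu s}{8d}+n^{-1/4}+sn^{-7/8}<1.$$
Lemma 1(a) gives $\alpha_{\rm wr}\ge s\ge c\min\{\log r,d\}$. ∎

### B.4 Proof of Theorem 4

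**Online SGD.** Lemmas 4 and 1(a) give stability and $\alpha_{\rm on}\ge\theta_0d$. The last step adds the term $\eta\varepsilon x$, so by (A1) the stationary law gives no mass to any hyperplane. By (A3), the bound (4) also holds for the population mean. Lemma 1(b) then gives $\alpha_{\rm on}\le Cd$.

**Reshuffling.** Let $s=\theta_0d$, and let $M_\pi$ be the epoch matrix for the order $\pi$. Write $\mathbb E_S$ for expectation over the training set.

For a *fixed* order, the $n$ factors of $M_\pi$ are independent, because no example repeats. Lemma 4 gives $\mathbb E_S\|M_\pi v\|^s\le e^{-\mu\theta_0n/8}$ for each unit $v$. The norm of a matrix is at most twice its maximum over a $(1/2)$-net. Hence, for $n\ge Cd$,
$$\mathbb E_S\mathbb E_\pi\|M_\pi\|^s\le2^s5^de^{-\mu\theta_0n/8}\le2^{-s}e^{-cn}.$$
By Markov's inequality, with probability at least $1-e^{-cn}$,
$$\mathbb E_\pi\|M_\pi\|^s\le2^{-s}.\tag{6}$$
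Lemma 1(a) completes the proof. ∎

### B.5 Proof of Theorem 5

**The two constants.** Let $g=(g_1,\dots,g_d)$ be a standard Gaussian vector independent of $\zeta$, and write $\xi=g/\|g\|$. Define
$$\Phi(\theta)=\mathbb E\exp(\theta\chi g_1^2/2).$$
This equals $\mathbb E(1-\theta\chi)^{-1/2}$ for $0\le\theta<\bar\theta$ and is infinite for $\theta>\bar\theta$. It is strictly convex where finite, with $\Phi(0)=1$ and $\Phi'(0)=\mathbb E\chi/2<0$. Therefore $\theta_{\rm on}>0$, and $\Phi(\theta)>1$ for all $\theta>\theta_{\rm on}$.

The variable $\chi$ is not constant, since its mean is negative and its essential supremum is positive. Strict Jensen's inequality gives
$$\exp\big(-\tfrac12\mathbb E\log(1-\theta\chi)\big)<\Phi(\theta),\qquad0<\theta<\bar\theta.$$
Thus $\theta_{\rm rr}\ge\theta_{\rm on}$. If $\theta_{\rm on}<\bar\theta$, then $\Phi(\theta_{\rm on})=1$, so $\mathbb E\log(1-\theta_{\rm on}\chi)>0$, and continuity gives $\theta_{\rm rr}>\theta_{\rm on}$. An atom at $\zeta=1$ forces $\Phi(\theta)\to\infty$ as $\theta\uparrow\bar\theta$, so $\theta_{\rm on}<\bar\theta$ in that case.

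**Online SGD.** For every unit $v$,
$$\mathbb E\|(I-\eta xx^\top)v\|^s=h(s):=\mathbb E(1+\chi\xi_1^2)^{s/2}.$$
The function $h$ is strictly convex, with $h(0)=1$, $h(2)<1$ and $h(s)\to\infty$. By Lemma 1, $\alpha_{\rm on}$ is the unique positive solution of $h(s)=1$.

Since $\mathbb E[g_1^2\mid\xi]=d\xi_1^2$, Jensen's inequality gives, for $0<\theta<\bar\theta$,
$$\mathbb E_\xi(1+\chi\xi_1^2)^{\theta d/2}\le\mathbb E_\xi e^{\theta\chi d\xi_1^2/2}\le(1-\theta\chi)^{-1/2}.\tag{7}$$
Hence $\alpha_{\rm on}\ge\theta_{\rm on}d$.

Conversely, $d\xi_1^2\to g_1^2$ almost surely as $d\to\infty$. Fatou's lemma gives $\liminf_dh(\theta d)\ge\Phi(\theta)>1$ for every $\theta>\theta_{\rm on}$. Thus $\alpha_{\rm on}/d\to\theta_{\rm on}$.

**With replacement.** Fix $d$ and $s\ge1$. The functions $v\mapsto\|A_iv\|^s$ are uniformly bounded and uniformly Lipschitz on the sphere. Their averages therefore converge to $h(s)$ uniformly in $v$, almost surely. The training set is almost surely nondegenerate for $n>d$. Applying Lemma 1 for rational $s$ on both sides of $\alpha_{\rm on}$ shows that $\alpha_{\rm wr}\to\alpha_{\rm on}$.

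**Reshuffling.** Fix $\theta\in[1/d,\theta_{\rm rr})$ and put $s=\theta d$. By concavity in $\theta$, we have $\mathbb E\log(1-\theta\chi)>0$.

Condition on the norms $\zeta_i$. The net argument of Section B.4, with (7) in place of Lemma 4, gives
$$\mathbb E\big[\mathbb E_\pi\|M_\pi\|^s\,\big|\,\zeta_1,\dots,\zeta_n\big]\le2^s5^d\exp\Big(-\frac12\sum_i\log(1-\theta\chi_i)\Big).$$
The summands are bounded and have positive mean. By the Hoeffding and Markov inequalities, there are $c_\theta,C_\theta>0$ such that $\mathbb E_\pi\|M_\pi\|^s<1$ except with probability $2e^{-c_\theta n}$, whenever $n\ge C_\theta d$.

Lemma 1(a) and the Borel–Cantelli lemma give $\liminf_n\alpha_{\rm rr}\ge\theta d$. Let $\theta\uparrow\theta_{\rm rr}$ along a sequence. ∎

### B.6 Proof of Theorem 6

In the variable $v=w-w_*$, a step is $v'=(I-\eta xx^\top)v+\eta\varepsilon x$. The cross term in $\|v'\|^2$ is $2\eta\varepsilon(1-\eta\|x\|^2)\langle x,v\rangle$, which is at most $\nu\langle x,v\rangle^2+\eta^4\varepsilon^2/\nu$. With $C_3=\eta^2+\eta^4/\nu$, we get
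$$\|v'\|^2\le\|v\|^2+(a(x)+\nu)\langle x,v\rangle^2+C_3\varepsilon^2.\tag{8}$$

**Reshuffling.** Let $s=\theta_0d$, and first consider a step on a fresh example. If $\|v\|^2\ge Rd$ for a large constant $R$, then (8), the inequality $1+u\le e^u$ and Lemma 4 give
$$\mathbb E\|v'\|^s\le\|v\|^s\Big(1-\frac{\mu\theta_0}8\Big)\mathbb Ee^{\theta_0C_3\varepsilon^2/(2R)}\le\Big(1-\frac{\mu\theta_0}{16}\Big)\|v\|^s.$$
Otherwise $\|v'\|\le\eta(\sqrt{Rd}+|\varepsilon|)$, so $\mathbb E\|v'\|^s\le(Cd)^{s/2}$. By induction, the $s$-th moment after any number of fresh steps from $v=0$ is at most $(C'd)^{s/2}$.

In these coordinates, the offset $z_\pi$ of an epoch is the result of $n$ steps from $v=0$. For a fixed order, these steps use independent examples. Hence $\mathbb E_S\mathbb E_\pi\|z_\pi\|^s\le(C'd)^{s/2}$. With probability at least $1-e^{-s}$, it follows that $(\mathbb E_\pi\|z_\pi\|^s)^{1/s}\le e\sqrt{C'd}$.

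Together with (6) and Minkowski's inequality, this gives
$$(\mathbb E\|W-w_*\|^s)^{1/s}\le\sum_{k\ge0}2^{-k}e\sqrt{C'd}\le C\sqrt d.$$
Markov's inequality proves the claim.

**With replacement.** Work on the event of Lemma 5. Averaging (8) over the training set gives
$$\mathbb E\|v'\|^2\le\Big(1-\frac\mu{4d}\Big)\|v\|^2+2C_3.$$
The stationary second moment is finite by Lemma 1(a), so it is at most $8C_3d/\mu$.

For the lower bound, let $\mathcal D=\{w:\max_j|\langle x_j,w-w_*\rangle|>t\}$. Let $i=i(W)$ be the smallest index supplied by (G3), and put $\widetilde W=F_{\{i\}}(W)$. For every measurable set $E$, stationarity gives
$$\mathbb P(\widetilde W\in E)\le\sum_j\mathbb P(F_{\{j\}}(W)\in E)=n\,\mathbb P(W\in E).$$

Let $F$ be an independent composition of $kL$ WR steps, with linear part $\Pi$. We choose $k$ and $L$ below. Then $F(W)$ has the stationary law, and the law of $F(\widetilde W)$ is at most $n$ times the stationary law. Moreover,
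$$|\langle x_i,F(\widetilde W)-F(W)\rangle|=\eta\|x_i\|^2\,|x_i^\top W-y_i|\,|u_i^\top\Pi u_i|\ge|u_i^\top\Pi u_i|.$$
If the right side exceeds $2t$, then $F(W)$ or $F(\widetilde W)$ lies in $\mathcal D$. Therefore
$$(n+1)\,\mathbb P(W\in\mathcal D)\ge\min_{i\in U}\mathbb P(|u_i^\top\Pi u_i|>2t).\tag{9}$$

Fix $i\in U$ and apply Lemma 3 with $s=2/\mu$. The resulting $L$ does not depend on $i$. Let $k$ be even, and let $\mathcal E_k$ be the event that $i$ appears exactly once in each of the $k$ windows. Since $Q$ is symmetric,
$$\mathbb E[u_i^\top\Pi u_i\mid\mathcal E_k]=u_i^\top Q^ku_i\ge|u_i^\top Qu_i|^k\ge\rho_i^k(1-\mu/4)^k\ge(1+\mu/2)^k.$$

Given the positions of $i$, the other steps are independent and uniform on $[n]\setminus\{i\}$. They do not increase the mean squared norm, because (G1) and $a_i>0$ imply $\sum_{j\ne i}a_jx_jx_j^\top\preceq0$. Hence $\mathbb E[(u_i^\top\Pi u_i)^2\mid\mathcal E_k]\le\rho_i^{2k}$.

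The Paley–Zygmund inequality and $\psi\le Cr$ now give
$$\mathbb P\Big(|u_i^\top\Pi u_i|>\tfrac12(1+\mu/2)^k\Big)\ge\tfrac14(1-\mu/4)^{2k}\,\mathbb P(\mathcal E_k)\ge(Cr)^{-k}.$$
Take the smallest even $k$ with $(1+\mu/2)^k\ge4t$. Then $k\le C\log t$, and (9) yields $\mathbb P(W\in\mathcal D)\ge n^{-1}t^{-C\log r}$. ∎

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 1

(a) Let $h<1$ be the supremum. Independence gives $\mathbb E\|\Pi_kv\|^s\le h^k$ for unit $v$. Since $\|\Pi_k\|\le\sum_j\|\Pi_ke_j\|$, we have $(\mathbb E\|\Pi_k\|^s)^{1/s}\le dh^{k/s}$. Jensen's inequality gives stability. Minkowski's inequality, applied to the series for $W$, gives the moment bound.

(b) Choose affinely independent points $w^0,\dots,w^d$ in the support of $W$. By compactness, there is $\delta_0>0$ such that $\max_j|\langle u,w^j-w^0\rangle|\ge6\delta_0$ for all unit $u$.

For every real $y$, some $j$ therefore has $|y+\langle u,w^j\rangle|\ge3\delta_0$. On the ball of radius $\delta_0$ around that point, $|y+\langle u,w\rangle|>\delta_0$. Let $\delta$ be the minimum of $\delta_0$ and the probabilities of these $d+1$ balls.

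Take unit vectors $u,u'$ with $u'^\top G=\|G\|u^\top$, and project $z+GW$ on $u'$. This proves the first claim. By (2), it implies $\mathbb E\|W\|^s\ge\delta^{1+s}\mathbb E\|\Pi_k\|^s$ for every $k$. Finally, independence gives $\mathbb E\|\Pi_k\|^s\ge(\inf_{\|v\|=1}\mathbb E\|M_1v\|^s)^k$. ∎

### C.2 Proof of Lemma 2

If $\|M\|=\rho_*$, then $\|(MM^\top)^k\|=\rho_*^{2k}$. So $q(t)>0$ for all $t$. Stability gives $q(t)\to0$ as $t\to\infty$. We claim that there are $\kappa,p\in(0,1]$ such that, for all $t,t'\ge1$,
$$q(\rho_*tt')\le q(t)q(t'),\qquad q(\kappa tt')\ge p\,q(t)q(t').\tag{10}$$
The first inequality follows from $\|\Pi_{\tau_t}\|\le\rho_*t$ and the strong Markov property.

For the second, we insert a short connecting product, a device taken from Feng (2009). Let $\mathcal N$ be the finite set of products of fewer than $d$ values of $M_1$, including $I$.

For $v\ne0$, the span of the images of $v$ under products of length at most $l$ grows strictly with $l$ until it is invariant. By irreducibility, $\{Nv:N\in\mathcal N\}$ spans the whole space. By compactness, there is $\kappa\in(0,1]$ with $\max_{N\in\mathcal N}|u^\top Nv|\ge\kappa$ for all unit $u,v$. Using top singular vectors, we obtain
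$$\max_{N\in\mathcal N}\|GNG'\|\ge\kappa\|G\|\|G'\|\qquad\text{for all }G,G'.$$

Condition on the past at a finite $\tau_t$, and put $G=\Pi_{\tau_t}$. Let $(\Pi'_k)$ be an independent copy of $(\Pi_k)$. By a union bound, some $N\in\mathcal N$ satisfies
$$\mathbb P\Big(\sup_k\|GN\Pi'_k\|>\kappa tt'\Big)\ge q(t')/|\mathcal N|.$$
The factors following time $\tau_t$ begin with a fixed factorization of $N$ with probability at least $p_0^d$, where $p_0$ is the smallest atom of the law of $M_1$. This proves (10) with $p=p_0^d/|\mathcal N|$.

For $t>1/\kappa$, iterating (10) gives
$$q((\rho_*t)^k)\le q(t)^k,\qquad q((\kappa t)^k)\ge q(1)\,(p\,q(t))^k.$$
Let $\beta=\liminf_{y\to\infty}\log(1/q(y))/\log y$. Since $q$ is monotone, these two bounds imply
$$\frac{\log(1/q(t))}{\log(\rho_*t)}\le\beta\le\frac{\log(1/(p\,q(t)))}{\log(\kappa t)}.$$
Thus $0<\beta<\infty$ and $(\rho_*t)^{-\beta}\le q(t)\le p^{-1}(\kappa t)^{-\beta}$. Adjusting the constants covers smaller $t$. ∎

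### C.3 Proof of Lemma 3

We have $\psi\ge\eta\|x_i\|^2/b>2$, so $m/(8s\psi)\le L\le m$. Each batch contains $i$ with probability $1/m$. The event therefore has probability
$$\frac Lm\Big(1-\frac1m\Big)^{L-1}\ge\frac L{em}\ge\frac1{8es\psi}.$$

Let $D=I-\frac\eta bx_ix_i^\top$, so that $\|D\|=\rho_i$ and $Du_i=-\rho_iu_i$. Let $\Sigma=\frac1{n-1}\sum_{j\ne i}x_jx_j^\top$. Then
$$\mathbb E[A_B\mid i\notin B]=I-E_0,\qquad\mathbb E[A_B\mid i\in B]=D-E_1,$$
where $E_0=\eta(\lambda I+\Sigma)$ and $E_1=\eta(\lambda I+\frac{b-1}b\Sigma)$. These matrices satisfy
$$0\preceq E_1\preceq E_0\preceq\omega I,\qquad\omega:=2\eta\|H\|=2\psi/m.$$

Given the event, the position of the batch containing $i$ is uniform. Hence
$$Q=\frac1L\sum_{j=0}^{L-1}(I-E_0)^j(D-E_1)(I-E_0)^{L-1-j}.$$
Transposition exchanges the terms $j$ and $L-1-j$, so $Q$ is symmetric.

If $L=1$, then $u_i^\top Qu_i\le-\rho_i$. Otherwise $L\omega\le1/(2s)$, so $\|I-E_0\|\le1$ and $\|(I-E_0)^j-I\|\le j\omega$. Each term of the average is then within $\omega+\rho_i(L-1)\omega\le\rho_i/(2s)$ of $D$ in operator norm. This proves the bound. ∎

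### C.4 Proof of Lemma 4

The first inequality follows from (1). For the second, let $Z=d(a(x)+\nu)\langle x,v\rangle^2$. By (A1), $\mathbb E[d\langle x,v\rangle^2]\le K$. With (A2), this gives $\mathbb EZ\le-\mu/2$.

Since $|Z|\le(\eta^2+1)d\langle x,v\rangle^2$, (A1) also gives $\mathbb E[Z^2e^{t|Z|}]\le C$ for $0\le t\le1/(2K(\eta^2+1))$. For sufficiently small $\theta_0$ and $0\le t\le\theta_0/2$, it follows that
$$\mathbb Ee^{tZ}\le1-\frac{\mu t}2+Ct^2\le1-\frac{\mu t}4.$$
Take $t=s/(2d)$. ∎

### C.5 Proof of Lemma 5

**(G1).** For a fixed unit $v$, the variables $d\langle x_i,v\rangle^2$ and $d(a_i+\nu)\langle x_i,v\rangle^2$ have sub-exponential norm at most $C$. Their means are at most $K$ and $-\mu/2$, respectively. Apply Bernstein's inequality with deviation $\mu/8$ on a $(1/4)$-net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So (G1) fails with probability at most $4\cdot9^de^{-cn}$.

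**(G2).** Each event in (A3) is the intersection of a fixed set with a union of two half-spaces. These events form a class of VC dimension $O(d)$. For $n\ge Cd$, all their empirical frequencies are within $\mu/2$ of their probabilities, except with probability $Ce^{-cn}$.

**(G3).** Condition on features satisfying (G2), so that $|U|\ge\mu n/2\ge2d$. The variable $\min_w\sum_{i\in U}(x_i^\top w-y_i)^2$ is chi-squared with at least $|U|-d\ge|U|/2$ degrees of freedom. Except with probability $2e^{-cn}$, it is at least $|U|/4$ and $\sum_i\varepsilon_i^2\le2n$.

**(G4).** Condition on $x_j$. By (A1) and Markov's inequality, $\mathbb P(|\langle x_i,x_j\rangle|>\iota)\le2n^{-3}$. A union bound over pairs costs at most $1/n$.

Finally, by (A1), the features almost surely span $\mathbb R^d$ and no two are orthogonal. Property (G3) excludes a common minimizer, so the training set is nondegenerate. For $n\ge Cd$, the failure probabilities sum to at most $C/n$. ∎
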